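# Three Rules That No Homogeneous Second-Order Derivative Can Conciliate

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider abstract second-order derivatives of convex functions with Lipschitz gradients, in all finite dimensions. Such a derivative is any set of positively homogeneous functions of degree two, attached to the function consistently with the addition of quadratic forms. We prove that no such derivative satisfies the sum rule and the linear chain rule, even as inclusions, while commuting with the Moreau regularization. The same holds with conjugation in place of regularization. Any two of the three rules are satisfied by a classical construction, and all three can be met when the gradients are semismooth.

**Keywords** Calculus rules • Conjugacy • Epi-derivatives • Generalized Hessians • Moreau envelope • Quadratic bundles

## 1 Introduction

First-order nonsmooth analysis has been unified to a large extent: one can list the properties that a subdifferential should have, and several constructions have them [5]. In [11] Penot takes this program to the second order. He relates epi-derivatives and derivatives of subdifferentials, and he tests second-order objects on sums, on compositions and on the Moreau regularization. One is led to ask whether some second-order derivative passes all three tests.

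The question already arises for convex functions with Lipschitz gradients, where no qualification condition intervenes. The lower second-order epi-derivative [13, 15] then commutes with linear substitutions and with regularization [11, Proposition 2], but for sums it gives only an inequality. The generalized Hessian of [4], built on Clarke's Jacobian, has a sum rule and a chain rule, but it is a convex hull, and regularization acts nonlinearly on matrices. Limiting Hessians avoid the convex hull and commute with regularization. In the form of quadratic bundles [7, 14] and SC derivatives [2] they are much studied at present, but restriction to a subspace is a difficulty for them.

We show that these defects cannot be removed by a better definition. Suppose a derivative consists of positively homogeneous functions of degree two, is defined in all finite dimensions, and treats added quadratic forms correctly. Then it violates the sum rule, the linear chain rule or the exact Moreau rule (Theorem 1). This covers sets of symmetric matrices as well as directional derivatives. No convexity, closedness, boundedness or locality of the derivative is assumed.

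The earlier negative results we know of are of the first order. Bolte, Le, Pauwels and Silveti-Falls [1] show that Clarke's Jacobian does not commute with inversion. They remedy this for path differentiable maps by using conservative Jacobians, which are not determined by the map. Kolář and Maleva [8] rule out a canonical choice, compatible with composition, of their derivative domain assignments. These results do not bear on the existence of a second-order calculus. Indeed, the coderivative of the gradient satisfies the three rules one direction at a time (see [9, 11]). What we exclude is a calculus for objects that describe all directions at once.

The proof has two parts. In Sect. 3 we show that a homogeneous derivative obeying the rules would produce one made of symmetric matrices. We use the convexifying effect of averages, familiar from the Shapley–Folkman theorem [16], and iterated blow-ups, in the spirit of lexicographic differentiation [10]. In Sect. 4 we build a marginal function for which the rules give two contradictory estimates of one trace. It oscillates more and more finely near a subspace, a phenomenon that also underlies the failure of rank-one connections [6]. The three frequencies we use are those of Šverák's example [17]. Section 5 gives consequences and a positive result.

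## 2 Calculus of Abstract Second-Order Derivatives

We take the origin as the nominal point and subtract the affine part of the function. Thus $\mathcal F_n$ is the space of functions $f:\mathbb R^n\to\mathbb R$ with a Lipschitz gradient such that $f(0)=0$ and $\nabla f(0)=0$, and $\mathcal C_n$ is the set of its convex members. We write $\mathcal F$ and $\mathcal C$ for the unions over $n\ge1$, and $[f]$ for the Lipschitz constant of $\nabla f$. For a symmetric matrix $B$ we set $q_B(x):=\frac12\langle Bx,x\rangle$, and $q:=q_I$. The Moreau envelope of $\varphi$ is
$$
(e\varphi)(x):=\inf_w\big(\varphi(w)+q(x-w)\big)=q(x)-(\varphi+q)^*(x). \tag{1}
$$

We use three classical facts (see [15]). A finite function $f$ has a $c$-Lipschitz gradient if and only if $cq+f$ and $cq-f$ are convex. Conjugation is an involution of the set of strongly convex members of $\mathcal F_n$. The map $e$ sends $\mathcal C_n$ into itself.

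For $f\in\mathcal F$ and $t>0$ let
$$
f_{p,t}(u):=t^{-2}\big(f(p+tu)-f(p)-t\langle\nabla f(p),u\rangle\big).
$$
Then $f_{p,t}\in\mathcal F$ and $[f_{p,t}]=[f]$. For $f\in\mathcal C$, the exchange property [11, Lemma 2] states that
$$
(ef)_{p+\nabla f(p),\,t}=e(f_{p,t}). \tag{2}
$$

**Definition 1.** A *second-order derivative* $\mathcal D$ assigns to each $f\in\mathcal C_n$, for every $n\ge1$, a set $\mathcal Df$ of functions $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with $\varphi(0)=0$ and $\varphi(tu)=t^2\varphi(u)$ for $t>0$, subject to the normalization

**(N)** $\mathcal D0\neq\emptyset$, and $\mathcal D(f+q_B)=\mathcal Df+q_B$ for every positive semidefinite $B$.

The sum rule, the chain rule and the Moreau rule are the following statements, for all $f,g\in\mathcal C_n$ and all linear maps $L:\mathbb R^m\to\mathbb R^n$:

**(S)** $\mathcal D(f+g)\subset\mathcal Df+\mathcal Dg$;

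**(C)** $\mathcal D(f\circ L)\subset\{\varphi\circ L:\varphi\in\mathcal Df\}$;

**(M)** $\mathcal D(ef)=\{e\varphi:\varphi\in\mathcal Df\}$.

We need only the following consequence of (S) and (C):

**(S$_0$)** if $f(x,x')=f(x,0)+f(0,x')$ for all $(x,x')\in\mathbb R^k\times\mathbb R^l$, then every $\varphi\in\mathcal Df$ satisfies the same identity.

**Theorem 1.** *No second-order derivative in the sense of Definition 1 satisfies* (S$_0$), (C) *and* (M). *In particular, none satisfies* (S), (C) *and* (M).

Let us first check that no rule is superfluous. Let $\mathcal D_Ef$ have as its only element the function $u\mapsto\liminf_{t\to0_+}f_{0,t}(u)$, which is half the lower second-order epi-derivative.

Next, let $\mathcal Lf$ be the multimap whose graph is the support of the image of Lebesgue measure under $x\mapsto(x,\nabla^2f(x))$. It is the smallest multimap with closed graph such that $\nabla^2f(x)\in\mathcal Lf(x)$ almost everywhere. Its values are nonempty and bounded by $[f]$. Set
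$$
\mathcal D_Lf:=\{q_H:H\in\mathcal Lf(0)\},\qquad \mathcal D_Cf:=\{q_H:H\in\operatorname{conv}\mathcal Lf(0)\}.
$$
Since Clarke's Jacobian is insensitive to null sets [18], $\operatorname{conv}\mathcal Lf(0)$ is the generalized Hessian of [4]. All three objects satisfy (N). The next statement collects essentially known facts.

**Proposition 1.** *The derivative $\mathcal D_E$ satisfies* (C) *and* (M), *the derivative $\mathcal D_L$ satisfies* (S) *and* (M), *and the derivative $\mathcal D_C$ satisfies* (S) *and* (C).

*Proof.* For $\mathcal D_E$, rule (C) is obvious. Rule (M) follows from (2) with $p=0$: the infimum defining $e(f_{0,t})(u)$ may be restricted to the ball $|w-u|\le|u|$, on which the functions $f_{0,t}$ are equicontinuous.

The multimap $\mathcal Lf+\mathcal Lg$ has a closed graph and contains $\nabla^2(f+g)$ almost everywhere. This gives (S) for $\mathcal D_L$, hence for $\mathcal D_C$. The map $I+\nabla f$ is a bi-Lipschitz bijection fixing $0$, and
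$$
\nabla^2(ef)(x+\nabla f(x))=H(I+H)^{-1},\qquad H=\nabla^2f(x), \tag{3}
$$
each Hessian existing when the other does. This gives (M) for $\mathcal D_L$.

Finally, let $\Gamma$ be a compact convex neighborhood of $\operatorname{conv}\mathcal Lf(0)$. On a fixed neighborhood of $0$, the Hessians of sufficiently fine mollifications $f_\delta$ of $f$ lie in $\Gamma$. So near $0$ the Hessians of $f_\delta\circ L$ lie in $L^T\Gamma L$, and so does their weak$^*$ limit $\nabla^2(f\circ L)$, almost everywhere. Shrinking $\Gamma$ gives (C) for $\mathcal D_C$. $\square$

## 3 From Homogeneous Derivatives to Matrices

In this section $\mathcal D$ is a second-order derivative satisfying (S$_0$), (C) and (M). We extend it to $\mathcal F$ by
$$
\mathcal Df:=\mathcal D(f+sq)-sq,\qquad s\ge[f].
$$
By (N) this does not depend on $s$. On $\mathcal F$ the extension satisfies (S$_0$) and (C), and it satisfies (N) for all symmetric $B$. Rule (C) is an equality when $L$ is invertible. Taking $L=0$ gives $\mathcal D0=\{0\}$, so that $\mathcal Dq_B=\{q_B\}$.

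**Proposition 2.** *If $f\in\mathcal F$ and $\varphi\in\mathcal Df$, then $\varphi\in\mathcal F$ and $[\varphi]\le[f]$. If $f$ is convex, so is $\varphi$.*

The proof uses the following form of (M).

**Lemma 1.** *If $f\in\mathcal F$ is strongly convex, then $\mathcal D(-f^*)=\{-\varphi^*:\varphi\in\mathcal Df\}$.*

*Proof.* Composing with a homothety, we may suppose that $f-q$ is convex. By (1), $e(f-q)=q-f^*$ and $e(\varphi-q)=q-\varphi^*$. It remains to apply (M) to $f-q$. $\square$

*Proof of Proposition 2.* Let $g\in\mathcal F$ be concave, $\psi\in\mathcal Dg$ and $s>0$. The function $sq-g$ is the conjugate of a strongly convex member of $\mathcal F$. By Lemma 1, $sq-\psi$ is the conjugate of a function vanishing at $0$, so it is convex and nonnegative. Letting $s\to0$, we see that $\psi$ is finite and concave. Hence, for all $f\in\mathcal F$ and $\varphi\in\mathcal Df$, the function $[f]q-\varphi$ is finite and convex. In particular $\varphi$ is continuous.

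If $f$ is convex and $\varphi\in\mathcal Df$, Lemma 1 shows that $-(\varphi+sq)^*$ belongs to $\mathcal D(-(f+sq)^*)$, so it vanishes at $0$. Thus $\inf(\varphi+sq)=0$ for all $s>0$, and $\varphi\ge0$.

We now show that $\psi\in\mathcal Dg$ is convex when $g\in\mathcal C_n$. Adding an arbitrarily small multiple of $q$ and composing with a homothety, we may suppose that $g$ is strongly convex and $[g]\le1/2$. Then $g=ef$, where $f:=(g^*-q)^*\in\mathcal F_n$ and $f-cq$ is convex for some $c>0$. For $N\ge1$ and $x=(x_1,\dots,x_N)\in(\mathbb R^n)^N$ set
$$
Mx:=\frac1N\sum_i x_i,\qquad F(x):=\frac1N\sum_i f(x_i)+q(Mx).
$$
The convexity of $f$ gives $F^*\circ M^T=(f+q)^*$, so $g=q-F^*\circ M^T$. By (C) and Lemma 1, $\psi=q-\Phi^*\circ M^T$ for some $\Phi\in\mathcal DF$. By (N), (S$_0$) and the two preceding paragraphs,
$$
\Phi(x)=\frac1N\sum_i\varphi_i(x_i)+q(Mx)
$$
with continuous functions $\varphi_i\ge cq$. Therefore
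$$
\psi(u)=\min_x\Big(\frac1N\sum_i\varphi_i(x_i)+q(u-Mx)\Big).
$$

Let $x$ and $x'$ be minimizers for $u$ and $u'$. Choose each $X_i\in\{x_i,x_i'\}$ independently, with equal probabilities, and use $X$ as a competitor for $(u+u')/2$. Taking expectations, we get
$$
\psi\Big(\frac{u+u'}2\Big)\le\frac{\psi(u)+\psi(u')}2+\frac1{8N^2}\sum_i|x_i-x_i'|^2 .
$$
Since $c\sum_i|x_i|^2\le2N\psi(u)$, and similarly for $x'$, the last term is at most $(\psi(u)+\psi(u'))/(2cN)$. As $N$ is arbitrary, the continuous function $\psi$ is midpoint convex, hence convex.

For $f\in\mathcal F$ and $\varphi\in\mathcal Df$, both functions $[f]q\pm\varphi$ are now known to be convex. So $\nabla\varphi$ exists and is $[f]$-Lipschitz, and it vanishes at $0$ by homogeneity. $\square$

**Proposition 3.** *If some second-order derivative satisfies* (S$_0$), (C) *and* (M), *then so does one whose elements are all quadratic forms.*

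*Proof.* A *blow-up* of $f\in\mathcal F$ at $p$ is a locally uniform limit of functions $f_{p,t_k}$ with $t_k\to0_+$. By Ascoli's theorem, every sequence $t_k\to0_+$ has a subsequence along which these functions and their gradients converge locally uniformly. Let $\mathcal Bf\subset\mathcal F$ be the set of all blow-ups of $f$ at all points.

The assignment $\mathcal B$ preserves convexity and satisfies (N) and (S$_0$). It satisfies (C) because $(f\circ L)_{p,t}=f_{Lp,t}\circ L$. It satisfies (M) by (2), since $I+\nabla f$ is onto and $e$ is continuous on $\mathcal C$ for locally uniform convergence.

Let $\mathcal Rf$ be the set of functions obtained from $f$ in finitely many steps, each of which replaces a function $g$ by an element of $\mathcal Dg\cup\mathcal Bg$. This makes sense by Proposition 2. By induction on the number of steps, $\mathcal R$ preserves convexity and satisfies (N), (S$_0$), (C) and (M). We claim that the quadratic forms in $\mathcal Rf$ constitute the required derivative.

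Properties (N) and (S$_0$) are clear. For $g\in\mathcal C$, the graph of $\nabla(eg)$ is the image of the graph of $\nabla g$ under $(x,v)\mapsto(x+v,v)$. So $eg$ is quadratic exactly when $g$ is, and (M) follows.

To prove (C), we attach to $g\in\mathcal F$ the linear subspace
$$
\Lambda(g):=\{d:\ \nabla g(x+sd)=\nabla g(x)+s\nabla g(d)\ \text{ for all } x \text{ and all } s\in\mathbb R\}.
$$
Let $B$ be the Hessian of $g$ at some point where $\nabla g$ is differentiable. Then $q_B\in\mathcal Bg$, and $Bd=\nabla g(d)$ for $d\in\Lambda(g)$. The gradient of $g_0:=g-q_B$ is thus invariant under translations by $\Lambda(g)$ and vanishes on $\Lambda(g)$. It follows that
$$
g=q_B+g_0\circ\Pi, \tag{4}
$$
where $\Pi$ is the orthogonal projection with kernel $\Lambda(g)$. By (N) and (C) for $\mathcal R$, every $g'\in\mathcal Rg$ has the form $q_B+g_0'\circ\Pi$ with $g_0'\in\mathcal F$. Hence $\Lambda(g')\supset\Lambda(g)$.

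If moreover $g$ is positively homogeneous of degree two, then for $1+ts>0$
$$
\nabla g_{p,t}(x+sp)=(1+ts)\,\nabla g_{p,t}\Big(\frac x{1+ts}\Big)+s\nabla g(p).
$$
Passing to the limit shows that $p\in\Lambda(g')$ for every blow-up $g'$ of $g$ at $p$.

Now let $q_H\in\mathcal R(f\circ L)$. The set $\mathcal G:=\{g\in\mathcal Rf:g\circ L=q_H\}$ is nonempty. Choose $g\in\mathcal G$ with $\dim\Lambda(g)$ maximal. Since $q_H\in\mathcal D(g\circ L)$, some element of $\mathcal Dg$ lies in $\mathcal G$, so we may suppose that $g$ is homogeneous.

For $p$ in the range of $L$ we have $g_{p,t}\circ L=q_H$. So a blow-up $g'$ of $g$ at $p$ lies in $\mathcal G$, and $\Lambda(g')$ contains both $\Lambda(g)$ and $p$. By maximality, $\Lambda(g)$ contains the range of $L$. Then (4) gives $q_H=q_B\circ L$, with $q_B\in\mathcal Rf$. $\square$

Note that $\mathcal B$ also satisfies (S). Thus homogeneity cannot be dropped from Theorem 1.

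## 4 A Marginal Function with Two Incompatible Descriptions

Suppose that Theorem 1 is false. We take the derivative given by Proposition 3, extended to $\mathcal F$, and write it as $\{q_H:H\in\mathcal Hf\}$, where $\mathcal Hf$ is a set of symmetric matrices. Lemma 1 and Proposition 2 apply to it.

**Lemma 2.**

(a) *If $f=q_B+\sum_if_i\circ L_i$ is a finite sum with $f_i\in\mathcal F$ and $L_i$ linear, then every $H\in\mathcal Hf$ has the form $B+\sum_iL_i^TH_iL_i$ with $H_i$ symmetric and $\|H_i\|\le[f_i]$.*

(b) *Let $F\in\mathcal F_{n+m}$ be such that $F(x,\cdot)-\frac12q$ is convex for all $x$. Then $f:=\min_wF(\cdot,w)$ belongs to $\mathcal F_n$, and every $H\in\mathcal Hf$ is the Schur complement $K_{xx}-K_{xw}K_{ww}^{-1}K_{wx}$ of some $K\in\mathcal HF$.*

*Proof.* (a) We discard the zero terms and replace $f_i$ and $L_i$ by $f_i([f_i]^{-1/2}\,\cdot)$ and $[f_i]^{1/2}L_i$, so that $[f_i]=1$. The function $g(x_1,\dots,x_k):=\sum_if_i(x_i)$ then has $[g]=1$. By (S$_0$) and Proposition 2, the elements of $\mathcal Hg$ are block diagonal with norm at most $1$. Apply (N) and (C).

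(b) Adding a large multiple of $q(x)$ to $F$, we may suppose that $F$ is strongly convex. Then $f^*=F^*(\cdot,0)$ is a strongly convex member of $\mathcal F_n$, and hence so is $f$. The elements of $\mathcal Hf$ and $\mathcal HF$ are positive definite by Proposition 2. Lemma 1 and (C) show that $H^{-1}=(K^{-1})_{xx}$ for some $K\in\mathcal HF$. $\square$

Let us say that a function of $(\xi,\tau)\in\mathbb R^k\times\mathbb R^3$ has *order* $m$ if it vanishes for $\tau=0$, is of class $C^2$ for $\tau\ne0$, and its derivatives of orders $l=0,1,2$ are bounded there by a constant times $|\tau|^{m-l}$. Orders add under multiplication.

A function of order $2$ belongs to $\mathcal F$. Indeed, it is of class $C^1$ with zero gradient on $\{\tau=0\}$. Its gradient is uniformly Lipschitz on the segments that avoid this subspace, hence on all segments.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. The truncation
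$$
\gamma(s,\tau):=s\,\chi(s/|\tau|),\qquad\gamma(s,0):=0,
$$
has order $1$ and equals $s$ when $|s|\le|\tau|$.

Our first ingredient is a family of oscillating functions. Let $\theta_1,\dots,\theta_6$ be the linear forms
$$
y_1,\quad y_2,\quad y_1+y_2,\quad y_3,\quad y_4,\quad y_3+y_4
$$
on $\mathbb R^4$. Their squares are linearly independent.

**Lemma 3.** *There are functions $g_j(s,\tau)$ of order $2$ on $\mathbb R\times\mathbb R^3$ and $\omega_j(y,\tau)$ of order $0$ on $\mathbb R^4\times\mathbb R^3$, $1\le j\le6$, such that $\sum_j\omega_j=1$ for $\tau\neq0$ and*
$$
\partial_s^2g_j(s,\tau)=1\quad\text{whenever }\ \omega_j(y,\tau)\ne0\ \text{ and }\ |s-\theta_j(y)|\le|\tau|/32 .
$$

*Proof.* One of the numbers $y_1$, $y_2$, $y_1+y_2$ is always within $1/3$ of an integer. So there are smooth $\mathbb Z^4$-periodic functions $\rho_j$ with
$$
\rho_1+\rho_2+\rho_3=\rho_4+\rho_5+\rho_6=1
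$$
and $\operatorname{dist}(\theta_j(y),\mathbb Z)\le3/8$ on the support of $\rho_j$. Let $\sigma$ be smooth and $1$-periodic, with $\sigma(s)=s^2/2$ for $|s|\le7/16$. Take smooth functions $\beta$ and $\tilde\beta$ with compact supports in $(1/2,2)$, such that $\sum_{k\in\mathbb Z}\beta(2^kr)=1$ for $r>0$ and $\tilde\beta=1$ on the support of $\beta$. Set
$$
g_j(s,\tau):=\sum_k4^{-k}\tilde\beta(2^k|\tau|)\,\sigma(2^ks),\qquad
\omega_j(y,\tau):=\sum_k\beta(2^k|\tau|)\,\rho_j(2^ky),
$$
where $k$ runs over the even integers if $j\le3$ and over the odd integers if $j\ge4$.

In each sum the terms have disjoint supports, so the orders follow by scaling. Clearly $\sum_j\omega_j=1$ for $\tau\neq0$. Suppose that $\omega_j(y,\tau)\ne0$, and let $k$ index its nonzero term. Then $\tilde\beta(2^k|\tau|)=1$ and $2^k|\tau|<2$. For $|s-\theta_j(y)|\le|\tau|/32$ we get $\operatorname{dist}(2^ks,\mathbb Z)\le3/8+1/16$, so $\sigma''(2^ks)=1$. $\square$

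The second ingredient concerns the matrix $J:=\operatorname{diag}(I_5,-I_5)$. We call a linear map $P$ on $\mathbb R^{10}$ *isotropic* if $PJP^T=0$. In that case any two vectors in the range of $P^T$ are $J$-orthogonal, and
$$
\operatorname{tr}(JP^TGP)=0\quad\text{for every matrix }G. \tag{5}
$$

**Lemma 4.** *There are a finite set $A$, numbers $\lambda_\alpha$, and isotropic maps*
$$
P_\alpha=(u_\alpha,\tau_\alpha),\quad P'_\alpha=(v_\alpha,\tau_\alpha):\ \mathbb R^{10}\to\mathbb R\times\mathbb R^3\qquad(\alpha\in A)
$$
*with the same second component, such that*
$$
\sum_{\alpha}\lambda_\alpha\,\gamma(P_\alpha z)\,\gamma(P'_\alpha z)=q_B(z)+E(z),
$$
*where $\operatorname{tr}(JB)=4$, $E\in\mathcal F_{10}$ and $[E]\le1/10$.*

*Proof.* Write $z=(z',z'')\in\mathbb R^5\times\mathbb R^5$. For $R=(R',R'')\in O(5)\times O(5)$, let $\tau_Rz$ consist of the first three coordinates of $R'z'+R''z''$, and set
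$$
u_Rz:=(R'z')_4+(R''z'')_4,\qquad v_Rz:=(R'z')_4-(R''z'')_4 .
$$
The rows of $R'$ are orthonormal, as are those of $R''$. So $(\delta u_R,\tau_R)$ and $(\delta v_R,\tau_R)$ are isotropic for all $\delta$. Moreover
$$
(u_Rz)(v_Rz)=(R'z')_4^2-(R''z'')_4^2=q_{B_R}(z),\qquad \operatorname{tr}(JB_R)=4.
$$
For $0<\delta\le1$ let
$$
E_R(z):=\delta^{-2}\gamma(\delta u_Rz,\tau_Rz)\,\gamma(\delta v_Rz,\tau_Rz)-q_{B_R}(z).
$$
Since $\gamma(u,\tau)\gamma(v,\tau)$ has order $2$, we have $[E_R]\le C\delta^{-2}$ with $C$ independent of $R$ and $\delta$. Also $E_R$ vanishes on the open set $\{z:|\tau_Rz|>2\delta|z|\}$.

Let $\mu$ be the Haar probability on $O(5)\times O(5)$ and let $z\ne0$, say with $|z'|\ge|z|/2$. The first three coordinates of a uniform point of the unit sphere of $\mathbb R^5$ are uniformly distributed in the unit ball of $\mathbb R^3$. Conditioning on $R''$, we obtain
$$
\mu\{R:|\tau_Rz|\le3\delta|z|\}\le(6\delta)^3. \tag{6}
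$$
The case $|z''|\ge|z|/2$ is symmetric.

Partition the group into finitely many Borel sets $\Omega_\alpha$, with points $R_\alpha$ such that $\|\tau_R-\tau_{R_\alpha}\|\le\delta$ on $\Omega_\alpha$. By (6), for each $z\neq0$, the sets $\Omega_\alpha$ for which $|\tau_{R_\alpha}z|\le2\delta|z|$ have total measure at most $(6\delta)^3$. Hence the Hessian of
$$
E:=\sum_\alpha\mu(\Omega_\alpha)E_{R_\alpha}
$$
has norm at most $216\,C\delta$ almost everywhere. Choose $\delta$ so that this is at most $1/10$, and take $u_\alpha:=\delta u_{R_\alpha}$, $v_\alpha:=\delta v_{R_\alpha}$, $\tau_\alpha:=\tau_{R_\alpha}$, $\lambda_\alpha:=\delta^{-2}\mu(\Omega_\alpha)$ and $B:=\sum_\alpha\mu(\Omega_\alpha)B_{R_\alpha}$. $\square$

We shall produce each product in Lemma 4 by a minimization in which its two factors are coupled only through the second derivatives $\partial_s^2g_j$. Off the subspace $\{\tau=0\}$ these derivatives never vanish together. The chain rule will nevertheless provide a matrix for which they all nearly do.

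*Proof of Theorem 1.* **Step 1: the function.** Let $x=(y,z)$, with $y=(y_\alpha)\in(\mathbb R^4)^A$ and $z\in\mathbb R^{10}$. For $i=(\alpha,j)\in A\times\{1,\dots,6\}$ set
$$
\theta_i(y):=\theta_j(y_\alpha),\qquad a_i(x):=\lambda_\alpha\gamma(P_\alpha z),\qquad b_i(x):=\omega_j(y_\alpha,\tau_\alpha z)\,\gamma(P'_\alpha z).
$$
The squares of the forms $\theta_i$ are linearly independent. By Lemmas 3 and 4,
$$
\sum_ia_i(x)b_i(x)=q_B(z)+E(z). \tag{7}
$$

Fix $\kappa>0$ with $\kappa[g_j]\le1/256$ for all $j$. For $w=(w_1,w_2)\in\mathbb R^2$ and $\varepsilon,\varepsilon'\ge0$, writing $\tau$ for $\tau_\alpha z$, define
$$
F_i^{\varepsilon,\varepsilon'}(x,w):=q(w)+\kappa g_j\big(\theta_i(y)+w_1+w_2,\tau\big)-\varepsilon a_i(x)\gamma(w_1,\tau)-\varepsilon'b_i(x)\gamma(w_2,\tau).
$$
The last three terms are functions of order $2$ composed, respectively, with the linear maps sending $(x,w)$ to
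$$
(\theta_i(y)+w_1+w_2,\ \tau_\alpha z),\qquad(w_1,\ P_\alpha z),\qquad(w_2,\ y_\alpha,\ P'_\alpha z). \tag{8}
$$
So $F_i^{\varepsilon,\varepsilon'}\in\mathcal F$, and for small $\varepsilon,\varepsilon'$ the function $F_i^{\varepsilon,\varepsilon'}(x,\cdot)-\frac12q$ is convex for all $x$. By Lemma 2(b), the functions
$$
f_i^{\varepsilon,\varepsilon'}:=\min_wF_i^{\varepsilon,\varepsilon'}(\cdot,w),\qquad f:=\sum_if_i^{\varepsilon,\varepsilon}
$$
belong to $\mathcal F$.

When $z=0$ we have $F_i^{\varepsilon,\varepsilon}(x,w)=q(w)$, so $f(y,0)=0$ for all $y$. Since $0\in\mathcal H0$, rule (C) provides a matrix
$$
H\in\mathcal Hf\quad\text{with}\quad H_{yy}=0. \tag{9}
$$
We estimate $\operatorname{tr}(JH_{zz})$ in two ways as $\varepsilon\to0_+$, all the other data being fixed.

**Step 2: a lower estimate.** Let $\kappa':=\kappa/(1+2\kappa)$. We claim that for small $\varepsilon$
$$
f_i^{\varepsilon,\varepsilon}=f_i^{\varepsilon,0}+f_i^{0,\varepsilon}-f_i^{0,0}+\kappa'\varepsilon^2a_ib_i. \tag{10}
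$$
This is obvious where $b_i$ vanishes. Let $b_i(x)\ne0$, so that $\tau\ne0$ and $\omega_j(y_\alpha,\tau)\ne0$. With $\mathbf 1:=(1,1)^T$, the gradient of $F_i^{\varepsilon,\varepsilon'}(x,\cdot)$ at $0$ is
$$
\ell:=\kappa\,\partial_sg_j(\theta_i(y),\tau)\,\mathbf 1-\big(\varepsilon a_i(x),\ \varepsilon'b_i(x)\big)^T.
$$
Since $\nabla g_j(s,0)=0$, we have $\kappa|\partial_sg_j|\le|\tau|/256$. Also $|a_i|$ and $|b_i|$ are bounded by a constant times $|\tau|$. Thus $|\ell|\le|\tau|/128$ for small $\varepsilon,\varepsilon'$, uniformly in $x$. By strong convexity the minimizer satisfies $|w|\le|\tau|/64$.

On the larger disc $|w|\le|\tau|/48$ we have $|w_1+w_2|\le|\tau|/32$. So by Lemma 3, on this disc,
$$
F_i^{\varepsilon,\varepsilon'}(x,w)=\kappa g_j(\theta_i(y),\tau)+\langle\ell,w\rangle+q_W(w),\qquad W:=I+\kappa\mathbf 1\mathbf 1^T.
$$
As the minimizer is interior to the disc,
$$
f_i^{\varepsilon,\varepsilon'}(x)=\kappa g_j(\theta_i(y),\tau)-q_{W^{-1}}(\ell).
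$$
Since $(W^{-1})_{12}=-\kappa'$, the coefficient of $\varepsilon\varepsilon'$ in this quadratic polynomial is $\kappa'a_i(x)b_i(x)$. This proves (10).

Summing (10) and using (7), we find
$$
f(x)=\kappa'\varepsilon^2\big(q_B(z)+E(z)\big)+\sum_i\big(f_i^{\varepsilon,0}-f_i^{0,0}\big)(x)+\sum_if_i^{0,\varepsilon}(x).
$$
Each term of the first sum depends only on $(y,P_\alpha z)$, and each term of the second only on $(y,P'_\alpha z)$. So each is a member of $\mathcal F$ composed with one of these linear maps. We apply Lemma 2(a) to this decomposition. By (5), the two sums contribute nothing to $\operatorname{tr}(JH_{zz})$. A matrix $G$ of size $10$ with $\|G\|\le1/10$ has $|\operatorname{tr}(JG)|\le1$. Therefore
$$
\operatorname{tr}(JH_{zz})\ge3\kappa'\varepsilon^2. \tag{11}
$$

**Step 3: an upper estimate.** The function $f$ is also the marginal function of $\sum_iF_i^{\varepsilon,\varepsilon}(x,w^i)$ with respect to independent variables $w^i\in\mathbb R^2$. We apply Lemma 2(b), and then Lemma 2(a) with the maps (8). Since $w^i$ occurs only in the $i$-th term, we obtain $H=\sum_iS^i$, where $S^i$ is the Schur complement of a symmetric matrix $K=K^i$ of the form
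$$
q_K(x,w)=q(w)+q_G\big(\theta_i(y)+w_1+w_2,\tau_\alpha z\big)+\varepsilon q_U(w_1,P_\alpha z)+\varepsilon q_{U'}(w_2,y_\alpha,P'_\alpha z).
$$
Here $\|G\|\le1/256$, and $U,U'$ are bounded independently of $\varepsilon$.

Let $h_i:=G_{11}$, and view $\theta_i$ as a column vector. Then
$$
K_{ww}=I+h_i\mathbf 1\mathbf 1^T+\varepsilon\operatorname{diag}(U_{11},U'_{11}),
$$
$$
K_{yy}=h_i\theta_i\theta_i^T+O(\varepsilon),\qquad K_{yw}=h_i\theta_i\mathbf 1^T+O(\varepsilon).
$$
Since $\mathbf 1^T(I+h_i\mathbf 1\mathbf 1^T)^{-1}\mathbf 1=2/(1+2h_i)$, condition (9) becomes
$$
0=\sum_iS^i_{yy}=\sum_i\frac{h_i}{1+2h_i}\,\theta_i\theta_i^T+O(\varepsilon).
$$
The matrices $\theta_i\theta_i^T$ are linearly independent, so $h_i=O(\varepsilon)$ for every $i$. Consequently
$$
(K_{ww}^{-1})_{12}=-h_i/\det K_{ww}=O(\varepsilon).
$$

By (5), $\operatorname{tr}(JK_{zz})=0$. The two columns of $K_{zw}$ have the form
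$$
k_1=\nu+\varepsilon P_\alpha^T\xi,\qquad k_2=\nu+\varepsilon P_\alpha'^{\,T}\xi',
$$
where $\xi,\xi'$ are bounded and $\nu$ lies in the range of $\tau_\alpha^T$. This range is contained in the ranges of both $P_\alpha^T$ and $P_\alpha'^{\,T}$. By isotropy,
$$
\langle Jk_1,k_1\rangle=\langle Jk_2,k_2\rangle=0,\qquad\langle Jk_1,k_2\rangle=\varepsilon^2\langle JP_\alpha^T\xi,P_\alpha'^{\,T}\xi'\rangle.
$$
It follows that
$$
\operatorname{tr}(JS^i_{zz})=-2\,(K_{ww}^{-1})_{12}\,\langle Jk_1,k_2\rangle=O(\varepsilon^3).
$$
Thus $\operatorname{tr}(JH_{zz})=O(\varepsilon^3)$, which contradicts (11) for small $\varepsilon>0$. $\square$

## 5 Conjugacy, Generalized Hessians and Semismoothness

For smooth strongly convex functions, the Hessian of the conjugate is the inverse of the Hessian. This rule cannot be extended either.

**Corollary 1.** *No second-order derivative satisfying* (S$_0$) *and* (C) *is such that $\mathcal D(f^*)=\{\varphi^*:\varphi\in\mathcal Df\}$ for all strongly convex $f\in\mathcal C$.*

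*Proof.* Whenever $\varphi+\frac12q$ is proper, convex and lower semicontinuous, (1) gives
$$
(e\varphi)(x)=\big((\varphi+\tfrac12q)^*+2q\big)^*(2x)-q(x).
$$
This applies to every $f\in\mathcal C$. Under the conjugation rule it also applies to every $\varphi\in\mathcal Df$, since $\varphi+\frac12q$ is then the conjugate of an element of $\mathcal D((f+\frac12q)^*)$. Now $\mathcal D$ commutes with each operation on the right-hand side. So (M) holds, contrary to Theorem 1. $\square$

In the next consequence no form of the sum rule is assumed.

**Corollary 2.** *No second-order derivative with $\mathcal Df\subset\mathcal D_Cf$ for all $f\in\mathcal C$ satisfies both* (C) *and* (M).

*Proof.* Such a derivative inherits (S$_0$) from $\mathcal D_C$. $\square$

For $f\in\mathcal C$, the quadratic bundle at the origin consists of the forms $q_H$, where $H$ is a limit of Hessians of $f$ at points tending to $0$ (see [2, 7]). It satisfies (N), (S$_0$) and, by (3), also (M). So it violates (C). Moreover, Theorem 1 shows that the chain rule cannot be restored by adding or removing homogeneous functions while keeping the other three properties.

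The conflict disappears under an assumption that is usual for Newton's method. If $\nabla f$ is semismooth at $x$ in the sense of [12], then
$$
\sup_{H\in\mathcal Lf(x')}|\nabla f(x')-\nabla f(x)-H(x'-x)|=o(|x'-x|)\qquad(x'\to x). \tag{12}
$$
The following proof rests on the fact, established in [3], that a semismooth derivative agrees almost everywhere with the Jacobian. We include the short argument.

**Proposition 4.** *If $f\in\mathcal C$ satisfies* (12) *at every point, then $\mathcal L(f\circ L)(0)\subset L^T\mathcal Lf(0)L$ for every linear map $L$. Thus $\mathcal D_L$ satisfies* (S), (C) *and* (M) *for convex functions whose gradients are Lipschitz and everywhere semismooth.*

*Proof.* Let $G:=\nabla(f\circ L)$ and $\Gamma(x):=L^T\mathcal Lf(Lx)L$. For positive integers $k,m$, let $Z_{k,m}$ be the closed set of points $x$ such that
$$
|G(x')-G(x)-H(x'-x)|\le|x'-x|/k\quad\text{whenever } |x'-x|<1/m,\ H\in\Gamma(x').
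$$
By (12), for each $k$ these sets cover the space. So almost every $x'$ is a point of differentiability of $G$ and, for each $k$, a density point of some $Z_{k,m}$. Letting $x\to x'$ in $Z_{k,m}$ gives $\|H-\nabla G(x')\|\le1/k$ for all $H\in\Gamma(x')$. Hence $\Gamma=\{\nabla^2(f\circ L)\}$ almost everywhere. Since $\Gamma$ has a closed graph, it contains $\mathcal L(f\circ L)$. The other two rules come from Proposition 1. $\square$

## 6 Conclusion

The coexistence of epi-derivatives, convex generalized Hessians and limiting Hessians has a structural reason. Each keeps two of the three rules, and no derivative in the sense of Definition 1 keeps them all. A full calculus must either restrict the functions, as in Proposition 4, or use objects of another kind. Blow-ups do so by giving up homogeneity, and coderivatives by treating each direction separately.

Our argument requires the rules in all finite dimensions, and the construction of Sect. 4 alone uses very many variables. We do not know what happens in low dimensions. Nor do we know whether a derivative made of matrices can satisfy (C) and (M) once (S$_0$) is abandoned. By Corollary 2, it would have to use matrices outside the generalized Hessian of [4].
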